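# Identification over Permutation Channels with Noisy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder uses a $q$-ary uniform permutation channel of blocklength $n$ a fixed number $l\ge2$ of times, and sees each received block through a discrete memoryless channel $F$. Let $M$ be the largest number of identifiable messages, for fixed positive error probabilities with sum below one. Sarkar and Dey showed that $\ln\ln M$ is of order $\ln n$ without feedback and of order $n$ with noiseless feedback. We find its order for every $F$. When the rows of $F$ have a common support and are not all equal, a new growth law appears:
$$\ln\ln M\sim\frac{\ln n\,\ln\ln n}{\ln(1/\eta)},$$
where $\eta$ is the contraction coefficient of $F$. This exceeds, by an unbounded factor, the amount of common randomness that the terminals can generate. The order is $\ln^2n$ when the supports differ but intersect pairwise, and it is $n$ when two supports are disjoint.

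The same proof gives the tradeoff between one-way communication and imperfectly shared randomness in equality testing. With $k$ bits and $n$ samples of a strictly positive finite source of maximal correlation $\rho>0$, we show that $\ln\ln M=\Theta(k+\ln n\ln k)$ for all large $k$ and $n$. When the second term dominates, its constant is $1/\ln\rho^{-2}$.

## I. Introduction

In identification, the decoder has one message in mind and only decides whether that message was sent. Ahlswede and Dueck [1] showed that the number $M$ of messages can then be doubly exponential in the blocklength of a discrete memoryless channel (DMC). The natural measure of code size is therefore $\ln\ln M$. They also showed that noiseless feedback increases it [2]. In their scheme, the terminals first agree on a random variable, and the encoder then sends a short message-dependent tag of it.

The uniform permutation channel reorders a block of $n$ symbols at random. It conveys only the type of the block, which carries about $(q-1)\ln n$ nats. Sarkar and Dey [3] proved that $\ln\ln M\sim l(q-1)\ln n$ over $l$ blocks without feedback. With noiseless block-wise feedback, they found that $\ln\ln M$ is linear in $n$, because the random order itself becomes common randomness.

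That scheme needs the encoder to learn the order exactly. We ask how much of the gain survives noise on the feedback link. The terminals then hold long correlated strings, but have only $O(\ln n)$ bits with which to reconcile them. If the feedback noise has full support, they can agree on only $O(\ln n)$ random bits (Remark 2). This suggests that feedback changes $\ln\ln M$ by at most a constant factor.

We show that it does more. For such noise, $\ln\ln M$ is asymptotic to $\ln n\ln\ln n/\ln(1/\eta)$, where $\eta$ is the contraction coefficient of the feedback channel. The optimal codes never establish common randomness. We also determine the order of $\ln\ln M$ for all other feedback channels (Theorem 1). Every converse here is a strong converse.

Behind this is a question in communication complexity. Two parties hold $n$ samples of a correlated source and wish to test the equality of two $\ell$-bit strings with $k$ bits of communication. Bavarian, Gavinsky and Ito [4] showed that constant $k$ suffices when samples are unlimited. Canonne, Guruswami, Meka and Sudan [5] asked whether $O(\log\ell)$ samples are always enough, as they are for perfectly shared randomness.

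The closest earlier work is by Kundu and Lalonde [6]. They answered that question negatively: constant communication requires polynomially many samples, even if the samples are replaced by noisy entangled pairs. They also gave simultaneous-message protocols with $\rho^{-6d}2^{O(d)}$ bits and $\rho^{-6d}2^{O(d)}\ell^{1/d}$ samples. Theorem 2 shows that exponential dependence on $d$ is necessary for classical one-way protocols and strictly positive sources. It also finds the exact base: $\ell^{1/d}$ samples call for $\rho^{-(2+o(1))d}$ bits.

The main difficulty is the converse. The standard method, truncation to low-degree polynomials, gives $\ln\ln M=O(k\ln n)$. We have to replace $k$ by $\ln k$ in this product, and we can afford an additive loss of only about $k$, since $k$ is of order $\ln n$ for the permutation channel. Proposition 1 does this.

We mention some related work. Transmission over noisy permutation channels is studied in [7], [8], and identification over them in [9]. In those papers the noise is on the forward link and there is no feedback. Identification over a fixed DMC with noisy feedback goes back to Ahlswede and Zhang [10]; see also [11]. There the forward channel has positive rate, and the codes are based on common randomness.

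Section II defines the models and Section III states the results. Section IV proves the covering bound, and Section V gives two code constructions. Theorems 1 and 2 are proved in Sections VI and VII. Section VIII concludes.

## II. Problem Statement

All alphabets are finite, and $[n]=\{1,\dots,n\}$. For a measure $\mu$, a channel $W$ and a function $g$, we write $\mu W$ for the output measure, $Wg(z)=\sum_yW(y|z)g(y)$, and $\mu(g)=\sum_z\mu(z)g(z)$. The measure with density $\phi$ with respect to $P$ is $\phi P$. The vector $z^{i\to a}$ is $z$ with coordinate $i$ set to $a$. Relative entropy is denoted by $D(\cdot\|\cdot)$.

The *maximal correlation* of a pair $(Z,Y)$ is the maximum of $\mathbb E[u(Z)v(Y)]$ over functions $u,v$ of mean zero and variance at most one.

The type class of a type $T$ on $[q]^n$ is $\mathcal T_T$. There are at most $(n+1)^q$ types, and
$$P^{\otimes n}(\mathcal T_T)\ge(n+1)^{-q}e^{-nD(T\|P)}.\tag{1}$$
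We use Hoeffding's inequality, Gaussian concentration, Han's inequality and the variational formula for relative entropy in their standard forms [12].

### A. Permutation channel with noisy feedback

On input $\mathbf x\in[q]^n$, the channel $\Pi_n^q$ outputs a uniformly random vector $\mathbf y$ of the same type. Let $F$ be a DMC from $[q]$ to $\mathcal Z$. After block $j$, the encoder observes $\mathbf z^{(j)}\sim F^{\otimes n}(\cdot|\mathbf y^{(j)})$. The decoder does not see $\mathbf z^{(j)}$.

**Definition 1.** An $(n,l,M,\lambda_1,\lambda_2)$ identification-feedback (IDF) code assigns to each message $i\in[M]$ encoding distributions $\mathbb Q_{i,j}(\mathbf x^{(j)}|\mathbf x^{(<j)},\mathbf z^{(<j)})$, $j\in[l]$, and a decoding set $\mathcal D_i\subseteq[q]^{nl}$. If $\mathbb P_i$ is the law of the decoder's observation under message $i$, we require
$$\mathbb P_i(\mathcal D_i^c)\le\lambda_1,\qquad \mathbb P_i(\mathcal D_{i'})\le\lambda_2\quad(i\ne i').\tag{2}$$
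The largest such $M$ is denoted by $M_F(n)$, with $l,\lambda_1,\lambda_2$ understood.

Two parameters of $F$ will appear.

- $\omega$ is the largest number of rows of $F$ with pairwise disjoint supports.
- $\eta$ is the supremum, over input distributions, of the squared maximal correlation between the input and output of $F$. It equals the contraction coefficient of $F$ for relative entropy [13].

We have $\eta>0$ unless all rows are equal. We also have $\eta<1$ when $\omega=1$. Indeed, a squared maximal correlation is a nontrivial eigenvalue of the chain $Y\to Z\to Y'$, so it is at most the largest total variation distance between two rows of $F$.

### B. Noiseless link with correlated observations

**Definition 2.** Let $(Z^n,Y^n)$ be i.i.d. with law $P_{ZY}$. In an $(n,k,M,\lambda_1,\lambda_2)$ code, the encoder sees the message and $Z^n$, and sends $k$ bits, possibly using private randomness. The decoder observes these bits and $Y^n$, and its decoding sets satisfy (2). The largest such $M$ is denoted by $M(n,k)$.

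In both models, (2) implies
$$\|\mathbb P_i-\mathbb P_{i'}\|_1\ge2(1-\lambda_1-\lambda_2)\qquad(i\neq i').\tag{3}$$
Our converses use only (3), so they also hold for stochastic decoders.

## III. Main Results

Throughout, $\lambda_1,\lambda_2>0$ are fixed and $\lambda_1+\lambda_2<1$.

**Theorem 1 (Identification over $\Pi^q$ with noisy feedback).** Fix $q\ge2$, $l\ge2$ and a DMC $F$ whose rows are not all equal. The following hold as $n\to\infty$.

(i) *Equal supports.* If all rows of $F$ have the same support, then
$$\ln\ln M_F(n)=(1+o(1))\,\frac{\ln n\,\ln\ln n}{\ln(1/\eta)}.$$

(ii) *Overlapping supports.* If $\omega=1$ and the supports are not all the same, then
$$\ln\ln M_F(n)=\Theta(\ln^2n).$$

(iii) *Disjoint supports.* If $\omega\ge2$, then
$$\ln\ln M_F(n)=(1+o(1))\,(l-1)\,n\ln\omega.$$

In each case, deterministic encoders attain the lower bound.

If all rows are equal, the feedback is useless and [3] applies. Thus every $F$ is covered.

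**Theorem 2 (Communication versus correlated samples).** Let $P_{ZY}$ have strictly positive entries and maximal correlation $\rho>0$. For every $\epsilon>0$ there is a constant $C$ such that, for all $n,k\ge C$,
$$\max\Big\{(1-\epsilon)\frac{\ln n\,\ln k}{\ln\rho^{-2}},\ \frac k2\Big\}\ \le\ \ln\ln M(n,k)\ \le\ (1+\epsilon)\frac{\ln n\,\ln k}{\ln\rho^{-2}}+Ck.$$

We outline the proofs of Theorem 1(i) and Theorem 2. For achievability, each message is assigned $k$ random polynomials of degree $d$, and the encoder sends their signs at its observation. Each sign has correlation about $\rho^d$ with the corresponding sign at the decoder. This is detectable when $k\rho^{2d}$ is large. The polynomials have about $n^d$ coefficients, which gives $\ln M\approx n^d$.

For the converse, we cover the possible output laws by a small set. By the minimax theorem, it suffices to match an output law on one test function at a time. Given a test function, we regenerate the encoder's observation coordinate by coordinate, steering so that the value of the test does not fall. The steering rule is a function smoothed by the noise. We show that about $e^{O(k)}n^d$ coefficients specify it accurately enough, where $\rho^{2d}\approx1/k$.

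**Remark 1.** The leading term in Theorem 1(i) does not depend on $l$. For a binary symmetric feedback channel with crossover probability $p\in(0,1/2)$, we have $\eta=(1-2p)^2$. For noiseless feedback, part (iii) gives $\ln\ln M\sim(l-1)n\ln q$. The bounds stated in [3, Theorem 3] place this factor between $l-2$ and $l$.

**Remark 2.** In case (i), suppose that the encoder and decoder compute random variables $K$ and $K'$ from their respective views, under any feedback strategy. Then there is a set $\mathcal K$ of size $n^{O(1)}$ with $\Pr(K=K'\notin\mathcal K)\le1/n$; see Appendix B. So the terminals can agree on only $O(\ln n)$ bits, although $\ln\ln M_F(n)/\ln n\to\infty$.

**Remark 3.** Taking $M=2^\ell$ in Definition 2 gives one-way equality testing of $\ell$-bit strings. By Theorem 2, if $k\to\infty$ and $k=o(\ln\ell)$, the least sufficient number of samples is
$$n=\ell^{(1+o(1))\ln\rho^{-2}/\ln k}.$$
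Likewise, for fixed $d$ and all large $\ell$, the least communication with $\ell^{1/d}$ samples is $\rho^{-(2+o(1))d}$, where $o(1)\to0$ as $d\to\infty$. The lower bounds also hold for simultaneous messages, since the decoder can act as the referee.

## IV. Covering of Output Distributions

Let $\alpha,\rho\in(0,1)$. Call a pair $(Z,Y)$ *$(\alpha,\rho)$-regular* if its maximal correlation is at most $\rho$ and, for all $z,y$,
$$P_Z(z)\ge\alpha,\qquad P_{ZY}(z,y)\ge\alpha P_Z(z)P_Y(y).$$
Letters with $P_Y(y)=0$ are ignored. Regularity implies $|\mathcal Z|\le1/\alpha$ and $\alpha\le P_{Y|Z}(y|z)/P_Y(y)\le1/\alpha$.

In this section, $(Z_i,Y_i)$, $i\in[n]$, are independent $(\alpha,\rho)$-regular pairs, not necessarily identically distributed. Let $P_i$ be the law of $Z_i$ and $W_i$ the channel from $Z_i$ to $Y_i$. A subscript $A\subseteq[n]$ denotes the product over $A$, and no subscript denotes the product over $[n]$.

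**Proposition 1.** For every $\epsilon\in(0,1)$ there is $C=C(\alpha,\rho,\epsilon)$ with the following property. For all $n\ge2$ and real $k\ge1$, there is a set $\mathcal N$ of measures with
$$\ln\ln|\mathcal N|\le(1+\epsilon)\frac{\ln n\,\ln k}{\ln\rho^{-2}}+C(k+\ln n)$$
such that every $\phi:\mathcal Z^n\to[0,1]$ satisfies
$$\min_{\nu\in\mathcal N}\|(\phi P)W-\nu\|_1\le\epsilon P(\phi)+e^{-k}.$$

Proving an identification converse by covering output laws is the method of Han and Verdú [14]. Lemma 1 below combines the iteration of hypercontractive bounds, as in [15], with eigenvalue counting by a trace, as in [16]. The sequential steering in Lemma 3 is related to the Gibbs sampler and to the entropy-controlled drifts used by Eldan [17].

### A. Splitting the noise

Choose $w\in(0,\alpha/2]$ small, and then an integer $m$ large, so that
$$\rho_1:=\frac{\rho}{1-w}<1,\qquad \beta:=\frac\alpha2\rho_1^{-4m}\ge2,\qquad \frac{2m}{\ln\beta}\le\frac{1+\epsilon}{\ln\rho^{-2}}.\tag{4}$$
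This is possible because $2m/\ln\beta\to1/\ln\rho_1^{-2}$ as $m\to\infty$. Define the channels
$$N_i(x|z)=(1-w)\mathbf 1\{x=z\}+wP_i(x),\qquad V_i(y|x)=\frac{W_i(y|x)-wP_{Y_i}(y)}{1-w}.$$
Then $P_iN_i=P_i$, and $W_i$ is $N_i$ followed by $V_i$. With input law $P_i$, the channel $V_i$ has maximal correlation at most $\rho_1$.

### B. Smoothed functions lie near a small subspace

**Lemma 1.** Let $b\ge1$, $\theta\in(0,1)$ and $A\subseteq[n]$. Let $\pi\le e^bP_A$ be a measure of mass at most one, and put $\nu=\pi+P_A$. There is a linear space $\mathcal V$ of functions on $\mathcal Z^A$ such that every function $G$ on $\mathcal Y^A$ satisfies
$$\min_{v\in\mathcal V}\|V_AG-v\|^2_{L^2(\nu)}\le\theta\|G\|^2_{L^2(\nu V_A)}.\tag{5}$$
Its dimension is at most $d_0$, where
$$\ln d_0=\ln\frac2\alpha+8bm+\Big(2m+\frac{(1+\epsilon)\ln n}{\ln\rho^{-2}}\Big)\ln\frac1\theta.\tag{6}$$

*Proof.* Regard $V_A$ as an operator from $L^2(\nu V_A)$ to $L^2(\nu)$. Then $K_\nu=V_AV_A^*$ is positive semidefinite, and it is the Markov kernel
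$$K_\nu(x,x')=\sum_yV_A(y|x)\frac{\nu(x')V_A(y|x')}{\nu V_A(y)}.$$
Let $\mathcal V$ be spanned by its eigenfunctions with eigenvalue above $\theta$. Then (5) holds, and it remains to count these eigenvalues.

Let $K=\bigotimes_{i\in A}K_i$ be the same kernel with $P_A$ in place of $\nu$. Since $P_A\le\nu\le e^{2b}P_A$, we have $K_\nu\le e^{2b}K$ entrywise. In the rest of the proof, $\|\cdot\|_p$ is taken with respect to $P_i$ or $P_A$.

For $p\ge2$, a constant $a$ and a mean-zero $f$, one has $\|a+f\|_p^2\le a^2+(p-1)\|f\|_p^2$ [18]. For mean-zero $f$ on one coordinate, we also have $\|K_i^mf\|_\infty\le\alpha^{-1/2}\rho_1^{2m}\|f\|_2$. By (4),
$$\|K_i^m(a+f)\|_{2\beta}^2\le a^2+2\beta\alpha^{-1}\rho_1^{4m}\|f\|_2^2=\|a+f\|_2^2.$$
Hypercontractivity tensorizes [19], so $\|K^mf\|_{2\beta}\le\|f\|_2$ for all $f$ on $\mathcal Z^A$.

For $r\ge1$, Jensen's inequality gives
$$|K_\nu^mf|^r\le K_\nu^m|f|^r\le e^{2bm}K^m|f|^r.$$
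Taking $2\beta$-norms and then $r$-th roots,
$$\|K_\nu^mf\|_{2\beta r}\le e^{2bm/r}\|f\|_{2r}.$$
Apply this for $r=1,\beta,\dots,\beta^{J-1}$, where $J=\lceil\ln n/\ln\beta\rceil$. The losses form a geometric series, so $\|K_\nu^{mJ}f\|_{2\beta^J}\le e^{4bm}\|f\|_2$. All atoms of $P_A$ are at least $\alpha^n$, and $\beta^J\ge n$. Hence
$$\|K_\nu^{mJ}f\|_\infty\le\alpha^{-1/2}e^{4bm}\|f\|_{L^2(\nu)}.$$
As $\nu$ has mass at most two, the squared Hilbert–Schmidt norm of $K_\nu^{mJ}$ on $L^2(\nu)$ is at most $2e^{8bm}/\alpha$. It is at least $\theta^{2mJ}\dim\mathcal V$. Now (6) follows from (4). ∎

**Lemma 2.** For $R\subseteq[n]$, $g:\mathcal Y^R\to[0,1]$ and $z\in\mathcal Z^R$,
$$\sum_{i\in R}\sum_{a\in\mathcal Z}\big(W_Rg(z^{i\to a})-W_Rg(z)\big)^2\le\alpha^{-3}.$$

*Proof.* Fix $a$ and let $Y\sim W_R(\cdot|z)$. The $i$-th difference equals $\mathbb E[g(Y)s_i(Y_i)]$, where $s_i=W_i(\cdot|a)/W_i(\cdot|z_i)-1$. The variables $s_i(Y_i)$ are independent, with mean zero and variance at most $\alpha^{-2}$. By Bessel's inequality, the sum over $i$ is at most $\alpha^{-2}$. There are at most $1/\alpha$ values of $a$. ∎

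### C. Matching one test function

Put
$$\xi=\frac\epsilon9,\quad c=\frac w2,\quad \Lambda_0=\frac k\xi,\quad \theta=\frac{c\alpha^3\xi}{3\Lambda_0},\quad b=\frac1\xi\Big(\frac{2\Lambda_0}c+1\Big).$$
Both $b$ and $1/\theta$ are $O(k)$. Let $d_0$ be given by (6).

**Lemma 3.** There is a family $\mathcal F$ of measures $\pi\le e^bP$, each of mass at most one, with
$$\ln|\mathcal F|\le n\ln n+\alpha^{-1}nd_0\ln\big(4\sqrt{n/\theta}\big)\tag{7}$$
and the following property. For every probability measure $\mu\le e^kP$ and every $g:\mathcal Y^n\to[0,1]$, some $\pi\in\mathcal F$ satisfies
$$\pi V(g)\ge\mu W(g)-4\xi.$$

*Proof.* For $t\in[n]$, let $r_t=n-t+1$ and $\Lambda_t=\Lambda_{t-1}\big(1-\frac{c}{2r_t}\big)$. Then
$$\frac1{\Lambda_t}-\frac1{\Lambda_{t-1}}=\frac c{2r_t\Lambda_t},\qquad \sum_{t=1}^n\frac{\Lambda_t}{r_t}\le\frac2c\sum_{t=1}^n(\Lambda_{t-1}-\Lambda_t)\le\frac{2\Lambda_0}c.\tag{8}$$

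**Step 1: The family.** For each $(A,\pi)$ as in Lemma 1, fix a $\sqrt{\theta/n}$-net $\mathcal C(A,\pi)$ of the ball of radius $\sqrt2$ in $\mathcal V$, in the norm of $L^2(\nu)$. It can be taken of size at most $(4\sqrt{n/\theta})^{d_0}$.

Start from $A_0=\emptyset$ and the unit mass $\pi_0$. At step $t$, choose a new coordinate $i=i_t$ and functions $\hat u_a\in\mathcal C(A_{t-1},\pi_{t-1})$, one for each $a\in\mathcal Z$. Put $A_t=A_{t-1}\cup\{i\}$. For $x\in\mathcal Z^{A_{t-1}}$, define a distribution on $\mathcal Z$ by
$$Q_x(a)\propto P_i(a)e^{\Lambda_t\hat u_a(x)}.\tag{9}$$
Set $\pi_t(x,a)=\pi_{t-1}(x)\,(Q_xN_i)(a)$ if this number is at most $e^bP_{A_t}(x,a)$, and $\pi_t(x,a)=0$ otherwise.

Let $\mathcal F$ consist of all possible $\pi_n$. Counting the choices gives (7). The family does not depend on $\mu$ or $g$.

**Step 2: A random member of the family.** Fix $\mu$ and $g$. Draw $Z\sim\mu$ and an independent uniformly random ordering $i_1,\dots,i_n$. Write $\tau_t=(i_1,\dots,i_t)$ and $R_t=[n]\setminus A_t$, and let
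$$H_t=(V_{A_t}\otimes W_{R_t})g.$$
At step $t$, with $i=i_t$, define functions of $x\in\mathcal Z^{A_{t-1}}$ by
$$u_a(x)=H_{t-1}\big(x,Z_{R_{t-1}}^{i\to a}\big)-H_{t-1}\big(x,Z_{R_{t-1}}\big).$$
Let $\nu=\pi_{t-1}+P_{A_{t-1}}$. Project $u_a$ orthogonally onto $\mathcal V$ in $L^2(\nu)$. The projection has norm at most $\sqrt2$, since $|u_a|\le1$. Take $\hat u_a$ to be a nearest net point. This defines $\pi_t$ as a function of $(Z,\tau_t)$, and $\pi_n\in\mathcal F$.

We also generate symbols $X_{i_1},\dots,X_{i_n}$. Call the process *alive* at time $t$ if $\pi_t(X_{A_t})>0$. At step $t$, let $Q_t^*(a)\propto P_i(a)e^{\Lambda_tu_a(X_{A_{t-1}})}$. If the process is alive at time $t-1$, let $Q_t$ be the distribution (9) at $x=X_{A_{t-1}}$. Otherwise let $Q_t=Q_t^*$. Draw $X_i\sim Q_tN_i$. Given $Z$ and the ordering, $\pi_t$ is then the law of $X_{A_t}$ restricted to the event of being alive at time $t$.

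**Step 3: The approximation error.** Condition on $(Z,\tau_{t-1})$. This fixes $\nu$, while $i$ is uniform on the $r_t$ elements of $R_{t-1}$. We have $u_a=V_{A_{t-1}}G_{i,a}$, where $G_{i,a}(y)$ is the difference in Lemma 2 for the function $g(y,\cdot)$ and the point $Z_{R_{t-1}}$. Thus $\sum_{i,a}G_{i,a}(y)^2\le\alpha^{-3}$ for every $y$. By (5) and Pythagoras' theorem,
$$\mathbb E_i\sum_a\|u_a-\hat u_a\|_{L^2(\nu)}^2\le\frac{2\theta}{\alpha^3r_t}+\frac\theta{\alpha n}\le\frac{3\theta}{\alpha^3r_t}.$$
If $Q\propto Q^*e^f$, then $D(Q\|Q^*)=\int_0^1s\,\mathrm{Var}_s(f)\,ds\le\|f\|_\infty^2/2$, where the variance is under the law proportional to $Q^*e^{sf}$. Since $\pi_{t-1}\le\nu$, it follows that
$$\mathbb E\,D(Q_t\|Q_t^*)\le\frac{3\theta\Lambda_t^2}{2\alpha^3r_t}.\tag{10}$$

**Step 4: A potential function.** With $i=i_t$, define
$$h_t=\mathbb E\,H_t(X_{A_t},Z_{R_t}),\qquad \Delta_t=\mathbb E\,D\big(\mathrm{Law}(Z_{R_t}\mid X_{A_t},\tau_t)\,\|\,P_{R_t}\big),$$
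$$e_t=\mathbb E\,D(Q_t\|P_i),\qquad \delta_t=\mathbb E\,D\big(\mathrm{Law}(Z_i\mid X_{A_{t-1}},Z_{R_t},\tau_t)\,\|\,P_i\big).$$
We derive three inequalities between these quantities.

First, given $\tau_{t-1}$, the index $i$ is uniform on $R_{t-1}$ and independent of $(Z,X_{A_{t-1}})$. Han's inequality bounds a divergence from a product measure by the sum of the divergences of single coordinates, each conditioned on all the others. Therefore
$$\Delta_{t-1}\le r_t\delta_t.\tag{11}$$

Second, the chain rule gives
$$\Delta_t=\Delta_{t-1}-\delta_t+I(X_i;Z_{R_t}\mid X_{A_{t-1}},\tau_t).$$
The mutual information is at most $\mathbb E\,D(Q_tN_i\|P_i)$. By convexity this is at most $(1-w)e_t$. Hence
$$\Delta_t-\Delta_{t-1}\le-\delta_t+(1-2c)e_t.\tag{12}$$

Third, let $U(a)=H_{t-1}(X_{A_{t-1}},Z_{R_{t-1}}^{i\to a})$. This function is determined by $(X_{A_{t-1}},Z_{R_t},\tau_t)$, and $Q_t^*\propto P_ie^{\Lambda_tU}$. We have $h_{t-1}=\mathbb E\,U(Z_i)$. Because $W_i$ is $N_i$ followed by $V_i$, we also have $h_t=\mathbb E\,Q_t(U)$. The variational formula gives
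$$\Lambda_th_{t-1}-\delta_t\le\mathbb E\ln P_i(e^{\Lambda_tU})=\Lambda_th_t-e_t+\mathbb E\,D(Q_t\|Q_t^*).\tag{13}$$

Now put $\Phi_t=h_t-(1+c)\Delta_t/\Lambda_t$. By (8) and (11)–(13),
$$\begin{aligned}
\Lambda_t(\Phi_t-\Phi_{t-1})&\ge e_t-\delta_t-\mathbb E\,D(Q_t\|Q_t^*)+(1+c)\big(\delta_t-(1-2c)e_t\big)-\frac{c(1+c)}2\delta_t\\
&\ge c\,e_t-\mathbb E\,D(Q_t\|Q_t^*).
\end{aligned}$$
Divide by $\Lambda_t$ and sum over $t$. By (8) and (10), the error terms total at most $3\theta\Lambda_0/(c\alpha^3)=\xi$. Since $\Delta_0=D(\mu\|P)\le k$, we have $\Phi_0\ge\mu W(g)-2\xi$. Also $\Phi_n=h_n\le1$ and $\Lambda_t\le\Lambda_0$. We conclude that
$$h_n\ge\mu W(g)-3\xi,\qquad \sum_te_t\le\frac{2\Lambda_0}c.\tag{14}$$

**Step 5: The process stays alive.** Let
$$L_t=\prod_{s\le t}\frac{(Q_sN_{i_s})(X_{i_s})}{P_{i_s}(X_{i_s})}.$$
The process dies at the first time that $L_t>e^b$. Let $T$ be this time, with $T=n$ if it never occurs. Optional stopping gives $\mathbb E\ln L_T\le\sum_te_t$. Since $1/L_t$ is a martingale, the negative part of $\ln L_T$ has mean at most $\mathbb E[1/L_T]=1$. By (14), the probability of dying is at most $(2\Lambda_0/c+1)/b=\xi$.

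Finally, $h_n=\mathbb E\,Vg(X)$. Thus $\mathbb E[\pi_nV(g)]\ge h_n-\xi\ge\mu W(g)-4\xi$, and some realization of $\pi_n$ has the required property. ∎

### D. Proof of Proposition 1

Fix a probability measure $\mu\le e^kP$. By Lemma 3 and the minimax theorem, there is a convex combination $\bar\pi$ of members of $\mathcal F$ such that $\mu W(g)-\bar\pi V(g)\le4\xi$ for all $g:\mathcal Y^n\to[0,1]$. As $\bar\pi$ has mass at most one, $\|\mu W-\bar\pi V\|_1\le8\xi$.

The density of each member of $\mathcal F$ has squared $L^2(P)$ norm at most $e^b$. Draw $S=\lceil e^b/\xi^2\rceil$ members independently according to the weights of $\bar\pi$. Their average has expected $\ell_1$ distance at most $\sqrt{e^b/S}\le\xi$ from $\bar\pi$. So some average $\pi'$ of $S$ members satisfies $\|\mu W-\pi'V\|_1\le9\xi=\epsilon$.

Let $\mathcal N$ consist of the measures $s\,\pi'V$, where $\pi'$ is any average of $S$ members and $s\in[0,1]$ is a multiple of $e^{-k}$. If $P(\phi)\le e^{-k}$, take $s=0$. Otherwise apply the above to $\mu=\phi P/P(\phi)$, and round $P(\phi)$ down to obtain $s$. This gives the claimed error. Since $|\mathcal N|\le(e^k+1)|\mathcal F|^S$, the size bound follows from (6) and (7). ∎

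## V. Two Code Constructions

The first construction is the tagging scheme of [2], which is also used in [3].

**Lemma 4.** Suppose that the encoder knows a random variable $J$ whose law does not depend on the message, and that the decoder recovers $J$ with probability at least $1-\delta$. Suppose that the values of $J$ with probability above $1/L$ have total probability at most $\delta$. If the encoder can also send an element of $[N']$, then for every $\gamma>0$ there is a code with $\lfloor e^{\gamma^2L/2}\rfloor$ messages and both error probabilities at most $2\delta+1/N'+\gamma$.

*Proof.* Give each message $i$ an independent uniformly random function $f_i$ into $[N']$. The encoder sends $f_i(J)$. Decoder $i'$ accepts if this equals $f_{i'}$ at its estimate of $J$.

Fix $i\ne i'$, and consider the values of $J$ of probability at most $1/L$ at which $f_i=f_{i'}$. By Hoeffding's inequality, their total probability exceeds $1/N'+\gamma$ with probability at most $e^{-2\gamma^2L}$. A union bound over pairs completes the proof. ∎

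The second construction uses signs of random projections [20]. Gaussian projections were used with imperfectly shared randomness in [5], and a tradeoff of the same exponential form, with a larger base, was achieved in [6].

**Lemma 5.** Let $P_{ZY}$ have maximal correlation $\rho>0$. There is $c_0>0$, depending only on $P_{ZY}$, such that the following holds. Suppose that the terminals observe $(Z^n,Y^n)$ with a law that is at most $\Gamma P_{ZY}^{\otimes n}$. Let $d\in[n]$ and $s=\lfloor n/d\rfloor$. Then there is a code with a deterministic $k$-bit encoder and
$$M=\Big\lfloor\exp\frac{s^d}{9\Gamma k^6}\Big\rfloor$$
messages, with both error probabilities at most
$$e^{-k\rho^{2d}/392}+\frac5k+6d\,\Gamma e^{-c_0s/d^2}.$$

*Proof.* Let $u,v$ have mean zero and variance one, with $\mathbb E[u(Z)v(Y)]=\rho$. Take disjoint sets $I_1,\dots,I_d\subseteq[n]$ of size $s$, and define vectors in $\mathbb R^{s^d}$ by
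$$\mathbf u=\bigotimes_{r=1}^d\Big(\frac{u(Z_t)}{\sqrt s}\Big)_{t\in I_r},\qquad \mathbf v=\bigotimes_{r=1}^d\Big(\frac{v(Y_t)}{\sqrt s}\Big)_{t\in I_r}.$$
Under $P_{ZY}^{\otimes n}$, each has second moment matrix $s^{-d}I$. So under the actual law, every vector $a$ satisfies
$$\mathbb E\langle a,\mathbf u\rangle^2\le\Gamma s^{-d}|a|^2,\qquad \mathbb E\langle a,\mathbf v\rangle^2\le\Gamma s^{-d}|a|^2.\tag{15}$$

Call the observations *typical* if the averages of $u^2$, $v^2$ and $uv/\rho$ over each $I_r$ lie in $[2^{-1/d},2^{1/d}]$. By Hoeffding's inequality, they are atypical with probability at most $6d\Gamma e^{-c_0s/d^2}$. For typical observations, $|\mathbf u|^2,|\mathbf v|^2\in[1/2,2]$, and the cosine of the angle between $\mathbf u$ and $\mathbf v$ is at least $\rho^d/4$.

Give each message $i$ independent standard Gaussian vectors $a_{i,1},\dots,a_{i,k}$. The encoder sends the signs of $\langle a_{i,t},\mathbf u\rangle$. Decoder $i'$ accepts if
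$$\sum_{t=1}^k\operatorname{sgn}\langle a_{i,t},\mathbf u\rangle\operatorname{sgn}\langle a_{i',t},\mathbf v\rangle\ge\frac{k\rho^d}{14}.$$
For fixed typical observations, the summands are i.i.d. over the choice of the code. Their mean is zero if $i\neq i'$, and at least $\frac2\pi\arcsin(\rho^d/4)\ge\rho^d/7$ if $i=i'$. So the decision is wrong with probability at most $e^{-k\rho^{2d}/392}$.

It remains to handle all pairs $(i,i')$ at once. Fix a pair, possibly with $i=i'$. Let $\zeta\in\mathbb R^{2k}$ list the inner products above, and let $E\subseteq\mathbb R^{2k}$ be the set on which the decision is wrong. The error probability of the pair is at most
$$f(a)=\mathbb E_{Z^n,Y^n}\big(1-k^2\operatorname{dist}(\zeta,E)\big)^+,$$
where $a$ collects the Gaussian vectors involved.

Outside $E$, the integrand vanishes unless some coordinate of $\zeta$ has absolute value at most $k^{-2}$. For typical observations this has probability at most $4/k$ over $a$. Hence
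$$\mathbb E f\le e^{-k\rho^{2d}/392}+\frac4k+6d\,\Gamma e^{-c_0s/d^2}.$$
By (15), $f$ is Lipschitz with constant $k^2(2\Gamma s^{-d})^{1/2}$. Gaussian concentration gives
$$\Pr\big(f>\mathbb Ef+1/k\big)\le\exp\big(-s^d/(4\Gamma k^6)\big).$$
A union bound over the $M^2$ pairs proves the lemma. ∎

We will use Lemma 5 with
$$d=\Big\lfloor\frac{\ln k-\ln\ln k}{\ln\rho^{-2}}\Big\rfloor,\qquad\text{so that}\quad k\rho^{2d}\ge\ln k.\tag{16}$$

## VI. Proof of Theorem 1

One block has at least $n+1$ types, so it conveys one of $n+1$ values without error. Blocks that a scheme does not use carry a fixed input.

For the converses, let $\mathbf T=(T_1,\dots,T_l)$ be a sequence of types and let $\mathcal T_{\mathbf T}=\prod_j\mathcal T_{T_j}$. Given an IDF code, define
$$\phi_{i,\mathbf T}(\mathbf z)=\sum_{\mathbf x\in\mathcal T_{\mathbf T}}\prod_{j=1}^l\mathbb Q_{i,j}\big(\mathbf x^{(j)}|\mathbf x^{(<j)},\mathbf z^{(<j)}\big).$$
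These functions are nonnegative, sum to one over $\mathbf T$, and do not depend on $\mathbf z^{(l)}$. The output law is
$$\mathbb P_i(\mathbf y)=\frac{F^{\otimes nl}\phi_{i,\mathbf T}(\mathbf y)}{|\mathcal T_{\mathbf T}|},\qquad\mathbf y\in\mathcal T_{\mathbf T}.\tag{17}$$
Let $P^{\mathbf T}$ be the law of $nl$ independent pairs $(Z,Y)$, where $Y\sim T_j$ in block $j$ and $Z\sim F(\cdot|Y)$. Its marginals are $P_Z^{\mathbf T}$ and $P_Y^{\mathbf T}$.

### A. Proof of Theorem 1(i) (achievability)

Choose an input law $P_Y$ for $F$ whose maximal correlation $\rho>0$ is close to $\sqrt\eta$. In the first block, send a vector whose type $T$ satisfies $nD(T\|P_Y)=O(1)$. The resulting pair $(\mathbf z^{(1)},\mathbf y^{(1)})$ has the law $P_{ZY}^{\otimes n}$ conditioned on $\mathbf y^{(1)}\in\mathcal T_T$. By (1), Lemma 5 applies with $\Gamma=O(n^q)$.

The second block carries $k=\lfloor\log_2(n+1)\rfloor$ bits. With $d$ as in (16), both error probabilities tend to zero, and
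$$\ln\ln M\ge d\ln\lfloor n/d\rfloor-O(\ln n)=(1-o(1))\frac{\ln n\,\ln\ln n}{\ln\rho^{-2}}.$$
Letting $\rho^2\to\eta$ gives the lower bound.

### B. Proof of Theorem 1(i) (strong converse)

Delete the unused output letters of $F$, so that all its entries are at least some $\alpha_0>0$. Every pair under every $P^{\mathbf T}$ is then $(\alpha_0,\sqrt\eta)$-regular. However, (17) lives on a type class, which can have polynomially small probability under $P^{\mathbf T}$. We reserve a little of the noise to deal with this.

Fix $\sigma\in(0,\alpha_0/2]$ with $\rho:=\sqrt\eta/(1-\sigma)<1$. Let $W$ be the single-letter channel from $Z$ to $Y$ in block $j$. It equals $W'=(W-\sigma T_j)/(1-\sigma)$ followed by the channel that, with probability $\sigma$, replaces its input by a fresh sample from $T_j$. The pairs defined by $W'$ are $(\alpha_0/2,\rho)$-regular.

Let $W'_{\mathbf T}$ and $N_{\mathbf T}$ be the $nl$-fold products of these two channels. For a signed measure $\nu$, put
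$$\mathsf L_{\mathbf T}\nu=\frac{\mathbf 1_{\mathcal T_{\mathbf T}}\cdot(\nu N_{\mathbf T})}{P_Y^{\mathbf T}(\mathcal T_{\mathbf T})}.$$
By Bayes' rule, (17) becomes
$$\mathbb P_i=\sum_{\mathbf T}\mathsf L_{\mathbf T}\big((\phi_{i,\mathbf T}P_Z^{\mathbf T})W'_{\mathbf T}\big).\tag{18}$$

**Lemma 6.** There is $B=B(q,l,\sigma)$ such that $\|\mathsf L_{\mathbf T}\nu\|_1\le B\|\nu\|_1$ for all $n$, $\mathbf T$ and $\nu$.

The proof is in Appendix A.

Let $\bar P^{\mathbf T}=\prod_j\bar P^{T_j}$ be the law of $\mathbf z$ when $\mathbf y$ is uniform on $\mathcal T_{\mathbf T}$. Under message $i$, the pair $(\mathbf T,\mathbf z)$ has law $\phi_{i,\mathbf T}(\mathbf z)\bar P^{\mathbf T}(\mathbf z)$. Fix $\gamma\in(0,1)$, and call block $j$ *bad* if
$$\bar P^{T_j}(\mathbf z^{(j)})<\gamma\,(T_jF)^{\otimes n}(\mathbf z^{(j)}).$$
Given the past and $T_j$, the block $\mathbf z^{(j)}$ has law $\bar P^{T_j}$, so it is bad with probability at most $\gamma$.

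Let $\phi'_{i,\mathbf T}$ equal $\phi_{i,\mathbf T}$ when no block is bad, and zero otherwise. Using $\phi'$ in (18) removes mass at most $l\gamma$. Moreover,
$$\sum_{\mathbf T}P_Z^{\mathbf T}(\phi'_{i,\mathbf T})\le\gamma^{-l}\sum_{\mathbf T}\bar P^{\mathbf T}(\phi_{i,\mathbf T})=\gamma^{-l}.$$

For each $\mathbf T$, apply Proposition 1 to $(P_Z^{\mathbf T},W'_{\mathbf T})$, with $nl$ coordinates and $k=(ql+1)\ln(n+1)$. Replace each measure $(\phi'_{i,\mathbf T}P_Z^{\mathbf T})W'_{\mathbf T}$ by its net point. By Lemma 6, this approximates $\mathbb P_i$ with $\ell_1$ error at most
$$l\gamma+B\Big(\epsilon\gamma^{-l}+\frac1{n+1}\Big).$$
Choose $\gamma$ small, then $\epsilon$ small, then $n$ large, so that this is less than $1-\lambda_1-\lambda_2$. By (3), distinct messages receive distinct tuples of net points. A tuple has at most $(n+1)^{ql}$ entries, so
$$\ln\ln M\le(1+\epsilon)\frac{\ln(nl)\ln k}{\ln\rho^{-2}}+O(\ln n).$$
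Divide by $\ln n\ln\ln n$ and let $n\to\infty$. Then let $\epsilon\to0$, and finally $\sigma\to0$. This proves part (i).

### C. Proof of Theorem 1(ii) and (iii) (achievability)

In case (ii), there are letters $a,a',z_0$ with $p:=F(z_0|a)>0=F(z_0|a')$. Put $m=\lfloor\frac14\log_2n\rfloor$ and $N'=\lfloor\sqrt n\rfloor$. In the first block, send $m$ copies of $a$ and $n-m$ copies of $a'$. Let $J$ be the set of positions at which the feedback equals $z_0$.

The decoder knows that $J$ is one of the $2^m$ subsets of the positions holding $a$. By random hashing, there is a fixed function into $[N']$ whose value at $J$ lets the decoder recover $J$, except with probability $2^m/N'\to0$. The second block carries this value and a tag in $[N']$.

With probability tending to one, $|J|\ge pm/2$. Given its size $r$, the set $J$ is uniform over $\binom nr\ge(n/m)^r$ possibilities. So Lemma 4 applies with $\ln L=(pm/2)\ln(n/m)=\Omega(\ln^2n)$.

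In case (iii), use the scheme of [3] on $\omega$ letters whose rows have disjoint supports. In each of the first $l-1$ blocks, send a vector from the largest type class over these letters. The feedback determines the received blocks exactly. Lemma 4 applies with $L=(\omega^n(n+1)^{-q})^{l-1}$ and $N'=n+1$.

### D. Proof of Theorem 1(ii) and (iii) (strong converse)

Here low-degree truncation is enough. We use the following consequence of the Efron–Stein decomposition [21]. Consider independent pairs with maximal correlations at most $\rho$, and let $|\phi|\le1$. Then $\mathbb E[\phi(Z)|Y]$ is within $\rho^d$, in $L^2$, of the span of the functions of at most $d$ coordinates of $Y$. For at most $nl$ coordinates with values in $[q]$, this span has dimension at most $(nlq+1)^d$.

Put $\delta=(n+1)^{-2ql-1}$. Suppose that, for each $\mathbf T$, we have functions $f_{i,\mathbf T}$ with values in $[0,1]$ such that:

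- $f_{i,\mathbf T}=F^{\otimes nl}\phi_{i,\mathbf T}$ on $\mathcal T_{\mathbf T}$;
- all the $f_{i,\mathbf T}$, $i\in[M]$, are within $\delta$ in $L^2(P_Y^{\mathbf T})$ of one space of dimension at most $d_1$.

For each $\mathbf T$, these functions are covered by $(3/\delta)^{d_1}$ balls of radius $2\delta$. By (1) and (17),
$$\|\mathbb P_i-\mathbb P_{i'}\|_1\le(n+1)^{ql}\sum_{\mathbf T}\|f_{i,\mathbf T}-f_{i',\mathbf T}\|_{L^2(P_Y^{\mathbf T})}.$$
Two messages that share a ball for every $\mathbf T$ are therefore at distance at most $4/(n+1)$. For large $n$ this contradicts (3). Hence
$$\ln\ln M\le\ln d_1+O(\ln n).\tag{19}$$

In case (ii), all maximal correlations are at most $\sqrt\eta<1$. Take $f_{i,\mathbf T}=F^{\otimes nl}\phi_{i,\mathbf T}$ and $d=O(\ln n)$. Then $\ln d_1=O(\ln^2n)$, as required.

In case (iii), fix $\gamma\in(0,1/(2q))$. In block $j$, call a letter *rare* if $T_j(a)<\gamma$, and make each rare letter a class by itself. Join two other letters if their rows have intersecting supports, and take the connected components as the remaining classes. There are at most $\omega$ components.

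Let the *label* of $\mathbf y$ be its sequence of classes in the first $l-1$ blocks. The number of labels occurring in $\mathcal T_{\mathbf T}$ is at most
$$\exp\big((l-1)n\,[\ln\omega+h(q\gamma)+q\gamma\ln q]\big),$$
where $h$ is the binary entropy in nats. Let $f_{i,\mathbf T}$ equal $F^{\otimes nl}\phi_{i,\mathbf T}$ on vectors with these labels, and zero elsewhere. It depends only on the first $l-1$ blocks.

Given the label, the pairs in those blocks are still independent under $P^{\mathbf T}$. Each $Y$ is either constant, or has all its atoms at least $\gamma$ on a connected set of letters. A pair whose bipartite support graph is connected has maximal correlation below one [22]. By compactness, these correlations are at most some $\rho_\gamma<1$.

Apply the truncation separately for each label, with $d=O(\ln n)$. This gives
$$\ln d_1\le(l-1)n\,[\ln\omega+h(q\gamma)+q\gamma\ln q]+O(\ln^2n).$$
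Use (19), and let $n\to\infty$ and then $\gamma\to0$. This completes the proof of Theorem 1. ∎

## VII. Proof of Theorem 2

Since $P_{ZY}$ is strictly positive, we have $\rho<1$, and the pair is $(\alpha,\rho)$-regular for some $\alpha>0$.

### A. Achievability

Let the encoder send a privately chosen uniform string $J$ of $k-c_1$ bits and a tag of $c_1$ bits, where $c_1$ is a large constant. Lemma 4 gives $\ln\ln M\ge k\ln2-O(1)$, which is at least $k/2$ for large $k$.

If $k\ge\ln^2n$, then $\ln n\ln k\le\sqrt k\ln k$. So for large $k$ this already proves the lower bound.

If $k<\ln^2n$, apply Lemma 5 with $\Gamma=1$ and $d$ as in (16). Then $d=O(\ln\ln n)$. As $\min(n,k)\to\infty$, the error probabilities tend to zero, and
$$\ln\ln M\ge d\ln\lfloor n/d\rfloor-6\ln k-O(1)=(1-o(1))\frac{\ln n\,\ln k}{\ln\rho^{-2}}.$$

### B. Strong converse

Let $\phi_{i,t}(z)$ be the probability that the encoder sends $t\in\{0,1\}^k$, given message $i$ and observation $z$. The restriction of $\mathbb P_i$ to the event that $t$ is sent is $(\phi_{i,t}P)W$, and $\sum_tP(\phi_{i,t})=1$.

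Apply Proposition 1 to each $t$, with a parameter $\epsilon'<\min\{\epsilon/2,\,1-\lambda_1-\lambda_2\}$. This approximates $\mathbb P_i$ within $\epsilon'+(2/e)^k$, which is less than $1-\lambda_1-\lambda_2$ for large $k$. By (3), $M\le|\mathcal N|^{2^k}$. Therefore
$$\ln\ln M\le\Big(1+\frac\epsilon2\Big)\frac{\ln n\,\ln k}{\ln\rho^{-2}}+C'(k+\ln n)$$
for a constant $C'$. For large $k$, the term $C'\ln n$ is at most $(\epsilon/2)\ln n\ln k/\ln\rho^{-2}$. This proves Theorem 2. ∎

## VIII. Conclusion

For a fixed number of blocks, the supports of the rows of a nontrivial feedback channel decide whether $\ln\ln M$ is of order $\ln n\ln\ln n$, $\ln^2n$ or $n$. In the first case the leading constant is $1/\ln(1/\eta)$, and identification exceeds common randomness by an unbounded factor. The covering bound behind this result also gives the tradeoff between one-way communication and samples for equality testing with a strictly positive source.

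We have not determined the leading constant in Theorem 1(ii). We also leave open whether Theorem 2 extends to interactive protocols, or to sources with zero entries and maximal correlation below one.

## Appendix A: Proof of Lemma 6

It suffices to treat one block, of type $T$. Start from any vector and resample each coordinate from $T$ with probability $\sigma$. We must show that the result lies in $\mathcal T_T$ with probability at most $B_0T^{\otimes n}(\mathcal T_T)$, where $B_0=B_0(q,\sigma)$. Then $B=B_0^l$ works.

Let $p_\lambda$ be the Poisson mass function with mean $\lambda$. By Stirling's formula, there are absolute constants $c_1,c_2>0$ such that $p_\lambda(j)\le c_2(1+\lambda)^{-1/2}$ and $p_j(j)\ge c_1(1+j)^{-1/2}$ for all $\lambda\ge0$ and integers $j\ge0$.

Condition on the set of resampled coordinates, and let $m$ be its size. The event in question prescribes the counts $j_a$ of the new symbols. Its probability is zero or
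$$\frac{\prod_ap_{mT(a)}(j_a)}{p_m(m)}\le\frac{c_2^q}{c_1}\sqrt{1+m}\,\prod_a(1+mT(a))^{-1/2}.$$
In the same way,
$$T^{\otimes n}(\mathcal T_T)\ge\frac{c_1^q}{c_2}\sqrt{1+n}\,\prod_a(1+nT(a))^{-1/2}.$$
If $m\ge\sigma n/2$, the ratio of these probabilities is at most $(c_2/c_1)^{q+1}(2/\sigma)^{q/2}$. The event $m<\sigma n/2$ has probability at most $e^{-\sigma n/8}$. By (1), it adds at most $(n+1)^qe^{-\sigma n/8}$ to the ratio, which is bounded in $n$. ∎

## Appendix B: Proof of Remark 2

As in (17), there are functions $\phi_{\mathbf T,\kappa}\ge0$ with $\sum_{\mathbf T,\kappa}\phi_{\mathbf T,\kappa}=1$ such that
$$\Pr(\mathbf T,\,K=K'=\kappa)\le(n+1)^{ql}\,\mathbb E_{P^{\mathbf T}}\big[\phi_{\mathbf T,\kappa}(Z)\mathbf 1\{K'(Y)=\kappa\}\big].$$
The channel from $Z$ to $Y$ begins with the noise operator $N$ of Section IV-A, on an alphabet whose atoms are at least $\alpha_0$. This operator is a contraction from $L^p$ to $L^2$ for some $p<2$ that does not depend on $n$ or $\mathbf T$ [19, Ch. 10]. So the expectation above is at most
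$$P_Z^{\mathbf T}(\phi_{\mathbf T,\kappa})^{1/p}\,P_Y^{\mathbf T}(K'=\kappa)^{1/2}.$$

Let $\mathcal K$ consist of the values $\kappa$ with $P_Z^{\mathbf T}(\phi_{\mathbf T,\kappa})\ge1/L$ for some $\mathbf T$. Then $|\mathcal K|\le L(n+1)^{ql}$. By the Cauchy–Schwarz inequality,
$$\Pr(K=K'\notin\mathcal K)\le(n+1)^{2ql}L^{-(1/p-1/2)}.$$
Taking $L$ to be a large enough power of $n$ proves the claim. ∎
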